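# THE OPTIMAL RKHS COST OF A NEURON IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuron can serve as an inducing feature of a sparse variational Gaussian process only if it lies in the reproducing kernel Hilbert space (RKHS) of the prior. Its scale-free cost is the prior variance times its squared RKHS norm. For Gaussian inputs in dimension $d$ and fan-in weights, recent work showed that this cost is superpolynomial under every prior when the activation is smooth and non-polynomial. We determine the optimal growth. Under any prior, the cost of a randomly oriented neuron is bounded below, in harmonic mean, by an explicit squared Gaussian Sobolev norm of order $(d-1)/2$. One continuous kernel, the same for all activations, matches this bound up to two derivatives and a factor $3d^2$. It follows that, up to polynomial factors, the optimal cost is $(1+2\|w\|^2)^{d/2}$ for GELU, $(4\|w\|^2d/(e\pi^2))^{d/2}$ for tanh, and $(\|w\|^2d/(e\pi^2))^{d/2}$ for sigmoid, Softplus and SiLU. Every non-polynomial activation of polynomial growth costs at least $e^{c\sqrt d}$, and the sharp constant is twice the weight scale times the bandwidth of the activation. The same rates give sharp thresholds for random network means under the evidence lower bound.

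## 1 INTRODUCTION

The posterior mean of a sparse variational Gaussian process (SVGP) is a weighted sum of cross-covariance functions. When these functions are neurons $x\mapsto\sigma(w^\top x+b)$, the mean is a neural network (Sun et al., 2020; Dutordoir et al., 2021). The evidence lower bound (ELBO) charges this network half its squared RKHS norm, so the usefulness of the construction depends on how small a well-chosen prior can make that norm.

Anonymous (2026, Theorem 5) proved that no prior keeps the cost polynomial in the dimension if $\sigma$ is smooth and non-polynomial. That theorem gives no rate and no upper bound, and it does not distinguish between activations. How expensive is a neuron under the best prior, and which prior is best?

The answer rests on an exact spectral identity. List in decreasing order the eigenvalues $\lambda_i$ of the kernel $(u^\top v)^n$ on the sphere. Then $\sum_i(2i-1)\lambda_i$ is a Delannoy number, with a half-integer index when $d$ is even. This turns the optimisation over priors on $\mathbb R^d$ into a question about the derivatives of a function of one variable. We obtain four results.

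- **One prior is nearly optimal for all ridge functions.** We prove non-asymptotic lower and upper bounds on the cost for every square-integrable profile (Theorem 1).
- **The universal rate is $e^{c\sqrt d}$.** The logarithm of the optimal cost, divided by $\sqrt d$, tends to $2\sigma_w\Omega$, where $\sigma_w$ is the weight scale and $\Omega\in(0,\infty]$ is the bandwidth of $\sigma$. Neither smoothness nor a density for the bias is needed (Theorem 2).
- **Standard activations are far more expensive.** We find their optimal costs up to polynomial factors. These are exponential for GELU and erf, and of order $(cd)^{d/2}$ for tanh, sigmoid, Softplus and SiLU (Theorem 3). The latter lower bound holds in infinitely many dimensions for every activation that is not entire (Proposition 4).
- **The rates are sharp ELBO thresholds.** They locate the budget at which a random network mean can first improve on the zero mean (Theorem 5).

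## 2 BACKGROUND AND RELATED WORK

### 2.1 Priors and Relative Cost

We use the setting of Anonymous (2026). Inputs have law $\nu_d=\mathcal N(0,I_d)$. A *prior* is a non-zero positive trace-class operator $T$ on $L^2(\nu_d)$. Its RKHS is $\mathcal H_T=\operatorname{Ran}T^{1/2}$, with $\|g\|_{\mathcal H_T}=\min\{\|h\|:T^{1/2}h=g\}$. When $T$ has a continuous kernel, this is the usual RKHS of that kernel. The *relative cost* of $g$ is

$$C_T(g):=\operatorname{tr}(T)\,\|g\|_{\mathcal H_T}^2,$$

with value $\infty$ outside $\mathcal H_T$. Rescaling $T$ does not change it.

For $\theta=(w,b)$, write $\sigma_\theta(x)=\sigma(w^\top x+b)$. Under the fan-in law $\pi_d$, we have $w\sim\mathcal N(0,\sigma_w^2I_d/d)$ for a fixed $\sigma_w>0$, and $b$ is independent of $w$ with a law that does not depend on $d$. A prior may depend on $\sigma$ and $\pi_d$, but not on the sampled parameters.

### 2.2 Lower Bounds for Neurons

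The closest earlier result is Theorem 5 of Anonymous (2026). It assumes that $\sigma$ is smooth, non-polynomial and of polynomial growth, and that $b$ is Gaussian or uniform. It concludes that $C_{T_d}(\sigma_\theta)/d^p\to\infty$ in probability for every $p$ and every sequence of priors. The proof tests a neuron against its harmonic component of one fixed degree, then applies the Cauchy–Schwarz and Markov inequalities. We keep this strategy, but our test function uses all degrees and all components.

Theorem 2 of the same paper, which extends an identity of Argyriou et al. (2006), shows that the square root of the neuron covariance minimises the expected cost. Our prior applies this construction to each Hermite degree separately. Square-root summability of eigenvalues also governs whether the paths of a Gaussian process lie in an RKHS (Steinwart, 2024).

Other lower bounds concern approximation to a given accuracy. Ghorbani et al. (2021) show that kernel methods with polynomial budgets capture only polynomials of bounded degree. Yehudai & Shamir (2019) prove exponential lower bounds for ReLU neurons with polynomially large weights. Kamath et al. (2020) strengthen those bounds and relate them to margin complexity, of which the relative cost is an averaged analogue. Wu & Long (2022) show that smooth neurons with bounded weights, on the unit sphere, can be approximated by linear methods without a curse of dimensionality. None of these results gives the cost of exact representation, which is determined by components of very small $L^2$ norm.

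### 2.3 Kernels That Contain Neurons

Shalev-Shwartz et al. (2011) and Zhang et al. (2016) place neurons with suitable entire activations in the RKHS of $1/(2-x^\top x')$ on the unit ball. For erf, their norm bound is exponential in the squared weight norm, which corresponds to $e^{O(d)}$ after rescaling our inputs to unit size. Under Gaussian inputs, Anonymous (2026) observes that the Hermite spaces of Dick et al. (2017) contain tanh, sigmoid and Softplus neurons. These constructions do not come with matching lower bounds over all kernels.

## 3 RKHS COST OF RIDGE FUNCTIONS

### 3.1 A Dimension-Dependent Sobolev Norm

Let $\gamma=\mathcal N(0,1)$ and let $h_n$ be its orthonormal Hermite polynomials. For $f=\sum_nc_nh_n\in L^2(\gamma)$ and $u\in\mathbb S^{d-1}$, put $f_u(x)=f(u^\top x)$. Define $D_d(n)$ and $\Lambda_d(f)\in[0,\infty]$ by

$$\sum_{n\ge0}D_d(n)x^n=\frac{(1+x)^{(d-1)/2}}{(1-x)^{(d+1)/2}},\qquad \Lambda_d(f):=\sum_{n\ge0}D_d(n)c_n^2.\tag{1}$$

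The coefficients are positive and non-decreasing in $d$, and $D_d(n)\asymp n^{(d-1)/2}$ for fixed $d$ (Lemma 6). For $d=2M+1$ they are the Delannoy numbers $\sum_k\binom Mk\binom nk2^k$ (Banderier & Schwer, 2005). The standard identity $\|f^{(k)}\|_{L^2(\gamma)}^2=k!\sum_n\binom nkc_n^2$ then gives

$$\Lambda_{2M+1}(f)=\sum_{k=0}^M\binom Mk\frac{2^k}{k!}\,\|f^{(k)}\|_{L^2(\gamma)}^2.\tag{2}$$

Both sides are infinite unless $f$ has $M$ weak derivatives in $L^2(\gamma)$.

### 3.2 A Nearly Optimal Universal Prior

**Theorem 1** (Two-sided cost bound)**.** *Let $d\ge3$ and let $U$ be uniform on $\mathbb S^{d-1}$.*

*(i) For every prior $T$ and every non-zero $f\in L^2(\gamma)$,*

$$\mathbb E\left[\frac1{C_T(f_U)}\right]\le\frac1{\Lambda_d(f)}.$$

*In particular, $\Pr\{C_T(f_U)<\delta\Lambda_d(f)\}\le\delta$ for every $\delta>0$.*

*(ii) There is a prior $T_d^*$ with a continuous kernel, depending only on $d$, such that $\tau_d:=\operatorname{tr}T_d^*\le3d^2$ and*

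$$C_{T_d^*}(f_u)=\tau_d\,\Lambda_{d+4}(f)\qquad\text{for all }f\in L^2(\gamma),\ u\in\mathbb S^{d-1}.$$

*(iii) If $\sum_nc_n^2e^{n^\beta}<\infty$ for some $\beta>0$, then $\Lambda_{d+4}(f)=O(d^{4/\beta})\,\Lambda_d(f)$ as $d\to\infty$.*

The proof is in Appendices A and B. Equality holds in the first inequality of (i) when $f(z)=z$ and $T$ is the projection onto linear functions. Part (iii) shows that $T_d^*$ is optimal up to a polynomial factor for every profile whose Hermite coefficients decay at a stretched-exponential rate, even against priors designed for that profile.

## 4 HIGH-DIMENSIONAL COST OF NON-POLYNOMIAL ACTIVATIONS

From now on, $\sigma:\mathbb R\to\mathbb R$ is Borel measurable, satisfies $|\sigma(t)|\le C(1+|t|)^p$ for some $C$ and $p$, and is not almost everywhere equal to a polynomial. The bias law is arbitrary and may be a point mass. Suprema over $T$ range over all priors on $L^2(\nu_d)$.

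### 4.1 The Universal Rate

The *bandwidth* of $\sigma$ is $\Omega:=\sup\{|\xi|:\xi\in\operatorname{supp}\widehat\sigma\}$. The Fourier transform is distributional and is normalised so that $\cos t$ has bandwidth one. Only polynomials have Fourier support in $\{0\}$, so $\Omega\in(0,\infty]$. We call $\sigma$ *band-limited* if $\Omega<\infty$, and in that case we use its entire representative.

**Theorem 2** (Sharp universal lower bound)**.** *For every $\kappa<2\sigma_w\Omega$,*

$$\sup_T\pi_d\{C_T(\sigma_\theta)\le e^{\kappa\sqrt d}\}\longrightarrow0.$$

*If $\Omega<\infty$ and $\kappa>2\sigma_w\Omega$, then $\pi_d\{C_{T_d^*}(\sigma_\theta)\le e^{\kappa\sqrt d}\}\to1$.*

This implies Theorem 5 of Anonymous (2026), under weaker hypotheses. The cosine activation shows that $\sqrt d$ cannot be replaced by a larger order in any statement covering all activations.

### 4.2 Standard Activations

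We single out two classes.

- The activation has *Gaussian type* with scale $s>0$ if some derivative $\sigma^{(j)}$, $j\ge0$, equals $P(t)e^{-t^2/(2s^2)}$ for a non-zero polynomial $P$.
- It has *pole type* with width $a>0$ if some derivative $\sigma^{(j)}$ extends meromorphically to a neighbourhood of $\{|\operatorname{Im}z|\le a\}$, has a pole on the boundary of this strip, and is bounded in the open strip by $C(1+|z|)^p(a-|\operatorname{Im}z|)^{-p}$ for some $C$ and $p$.

For $r>0$, set

$$\Gamma_d(r):=\begin{cases}e^{2r\Omega\sqrt d},&\sigma\text{ band-limited},\\[2pt](1+2r^2/s^2)^{d/2},&\sigma\text{ of Gaussian type},\\[2pt]\big(r^2d/(ea^2)\big)^{d/2},&\sigma\text{ of pole type}.\end{cases}\tag{3}$$

**Theorem 3** (Optimal cost up to polynomial factors)**.** *Let $\sigma$ have Gaussian type or pole type. There is $p<\infty$ such that*

$$\sup_T\pi_d\{C_T(\sigma_\theta)\le d^{-p}\,\Gamma_d(\|w\|)\}\longrightarrow0,\qquad \pi_d\{C_{T_d^*}(\sigma_\theta)\le d^{p}\,\Gamma_d(\|w\|)\}\longrightarrow1.$$

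| Activation | Class | $\Gamma_d(r)$ |
|---|---|---|
| GELU | Gaussian, $s=1$ | $(1+2r^2)^{d/2}$ |
| erf | Gaussian, $s^2=1/2$ | $(1+4r^2)^{d/2}$ |
| sigmoid, Softplus, SiLU | pole, $a=\pi$ | $(r^2d/(e\pi^2))^{d/2}$ |
| tanh | pole, $a=\pi/2$ | $(4r^2d/(e\pi^2))^{d/2}$ |
| arctan | pole, $a=1$ | $(r^2d/e)^{d/2}$ |

To check the table, note that $\mathrm{GELU}''$ is a multiple of $(2-t^2)e^{-t^2/2}$ and $\operatorname{erf}'$ is a multiple of $e^{-t^2}$. Softplus and arctan use $j=1$, and the other pole-type examples use $j=0$.

Growth of order $(cd)^{d/2}$ is forced by any complex singularity, at least along a subsequence of dimensions.

**Proposition 4** (Arbitrary singularities)**.** *Suppose that $\sigma$ does not agree almost everywhere with a function holomorphic on $\{|\operatorname{Im}z|<a\}$. Then, for every $0<\rho<\sigma_w$,*

$$\liminf_{d\to\infty}\ \sup_T\pi_d\Big\{C_T(\sigma_\theta)\le\big(\rho^2d/(ea^2)\big)^{d/2}\Big\}=0.$$

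The three results of this section are proved in Appendix C.

## 5 VARIATIONAL THRESHOLDS FOR NEURAL-NETWORK MEANS

Consider Gaussian regression with data $(X,y)$, noise variance $\sigma_y^2$, and a prior $T$ with a continuous kernel. Let $q$ be a finite-KL Gaussian inducing posterior with mean function $h$. Let $q^\circ$ have the same covariance and mean zero. Such a $q$ exists, for some choice of interdomain inducing variables, exactly when $h\in\mathcal H_T$. The two ELBOs satisfy

$$\mathcal L(q^\circ)-\mathcal L(q)=\frac12\|h\|_{\mathcal H_T}^2+\frac{\|y-h(X)\|^2-\|y\|^2}{2\sigma_y^2}\tag{4}$$

(Anonymous, 2026, Section 2.2 and Proposition 6). We call $\operatorname{tr}(T)\|y\|^2/\sigma_y^2$ the *budget*. Theorem 8 of that paper shows that polynomial budgets exclude the random network

$$g_d=L_d^{-1/2}\sum_{i=1}^{L_d}Z_i\,\sigma_{\theta_i},$$

where the width $L_d$ is deterministic and all the $\theta_i\sim\pi_d$ and $Z_i\sim\gamma$ are independent. We locate the budget at which this exclusion stops.

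**Theorem 5** (Sharp budget threshold)**.** *Let $\sigma$ belong to one of the three classes in (3).*

*(i) Let $0<\rho<\sigma_w$. For any widths and any priors $T_d$, we have $C_{T_d}(g_d)>\Gamma_d(\rho)$ with probability tending to one. On this event, $\mathcal L(q)<\mathcal L(q^\circ)$ for every regression problem with budget at most $\Gamma_d(\rho)$ and every $q$ with mean $g_d$.*

*(ii) Let $\rho>\sigma_w$. Suppose that $\log L_d=o(d)$ and that the bias has finite moments of all orders. Then $C_{T_d^*}(g_d)<\Gamma_d(\rho)$ with probability tending to one. On this event, posteriors with mean $g_d$ exist under $T_d^*$. They satisfy $\mathcal L(q)>\mathcal L(q^\circ)$ whenever $y=g_d(X)$ and the budget is at least $\Gamma_d(\rho)$.*

*Part (i) also holds for every activation allowed in Section 4, with $\Gamma_d(\rho)$ replaced by $e^{\kappa\sqrt d}$ for any $\kappa<2\sigma_w\Omega$.*

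The proof is in Appendix D.

## 6 CONCLUSION

The cost of a neuron in dimension $d$ is governed by roughly the first $d/2$ derivatives of its activation, and one prior is nearly optimal for all activations at once. The superpolynomial obstruction therefore splits into very different regimes: $e^{\Theta(\sqrt d)}$ for band-limited activations, $e^{\Theta(d)}$ for GELU and erf, and $e^{\Theta(d\log d)}$ for tanh and its relatives. Among non-polynomial activations of polynomial growth, band-limited ones are asymptotically the cheapest exact inducing features.

Our results concern exact representation under Gaussian inputs. We have not determined the polynomial factors, nor do we claim that the kernel of $T_d^*$ is cheap to evaluate. For profiles outside Theorem 1(iii), the gap of two derivatives between the bounds can matter.

## A THE SPECTRUM OF A HERMITE NEURON

**Proof overview.** Lemma 6 collects elementary facts about $D_d(n)$. Lemma 7 identifies $D_d(n)$ with a rank-weighted sum of the covariance eigenvalues of $h_n(U^\top x)$. Lemma 8 compares that sum with the square-root trace.

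### A.1 The Coefficients

**Lemma 6.** *For $d\ge1$, the number $D_d(n)$ is non-decreasing in $d$ and is at least $\max\{1,d^n/n!\}$. For fixed $d$, we have $D_d(n)\asymp n^{(d-1)/2}$ as $n\to\infty$. Also $D_{2M+1}(n)=\sum_k\binom Mk\binom nk2^k$. For $d\ge3$ and $n\ge0$, with $D_d(-1):=0$,*

$$(n+1)D_d(n+1)-nD_d(n-1)=d\,D_d(n),\tag{5}$$

$$\frac{4n+2}{d+1}\le\frac{D_{d+2}(n)}{D_d(n)}\le1+\frac{4n}{d+1}.\tag{6}$$

*Proof.* The generating function in (1) is $\Phi_d(x)=(1-x^2)^{-1/2}\exp(d\operatorname{artanh}x)$. Both $(1-x^2)^{-1/2}$ and $\operatorname{artanh}x-x$ have nonnegative Taylor coefficients, and $\Phi_1=1/(1-x)$. This gives the monotonicity and the lower bounds. The order of growth follows from Darboux's method, since the singularity at $x=1$ dominates that at $x=-1$. The Delannoy formula follows from

$$\Phi_{2M+1}(x)=\frac1{1-x}\Big(1+\frac{2x}{1-x}\Big)^M=\sum_k\binom Mk\frac{2^kx^k}{(1-x)^{k+1}}.$$

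Comparing coefficients in $(1-x^2)\Phi_d'=(d+x)\Phi_d$ gives (5). Finally,

$$(d+1)\Phi_{d+2}-(d-1)\Phi_{d-2}=\frac{2+4dx+2x^2}{1-x^2}\,\Phi_d=4x\Phi_d'+2\Phi_d.$$

Hence $(d+1)D_{d+2}(n)=(4n+2)D_d(n)+(d-1)D_{d-2}(n)$. Since $0\le D_{d-2}(n)\le D_d(n)$, this proves (6). □

### A.2 The Rank-Weighted Trace Identity

Fix $d\ge3$. Let $\mathcal C_n\subset L^2(\nu_d)$ be the $n$-th Gaussian chaos, spanned by the orthonormal Hermite products $h_\alpha$ with $|\alpha|=n$. Its dimension is $N_n=\binom{n+d-1}n$, and we set $N_{-1}=N_{-2}=0$. The functions $h_{n,u}(x):=h_n(u^\top x)$ lie in $\mathcal C_n$ and satisfy $\langle h_{n,u},h_{n,v}\rangle=(u^\top v)^n$. Define

$$A_n:=\mathbb E[h_{n,U}\otimes h_{n,U}]\quad\text{on }\mathcal C_n,\qquad W_n:=(\operatorname{tr}A_n^{1/2})^2.$$

Note that $\operatorname{tr}A_n=1$.

**Lemma 7** (Rank-weighted trace)**.** *The operator $A_n$ is positive definite on $\mathcal C_n$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_{N_n}$ satisfy $\lambda_1\le\mathbb E|U_1|^n$ and*

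$$\sum_{i=1}^{N_n}(2i-1)\lambda_i=D_d(n).\tag{7}$$

*Proof.* **1. Order the eigenvalues.** Write $A_n=JJ^*$, where $J\psi=\mathbb E[\psi(U)h_{n,U}]$ for $\psi\in L^2(\mathbb S^{d-1})$. Then $J^*J$ is the integral operator with kernel $(u^\top v)^n$. Its norm is at most $\mathbb E|U_1|^n$ by Schur's test.

Let $P_\ell$ be the Gegenbauer polynomial of index $d/2-1$, normalised by $P_\ell(1)=1$. The spherical harmonics of degree $\ell$ form a space of dimension $m_\ell=N_\ell-N_{\ell-2}$, and $m_\ell P_\ell(u^\top v)$ is the kernel of the projection onto this space (Dai & Xu, 2013, Chapter 1). In this normalisation, the classical expansion of a monomial (Olver et al., 2010, Section 18.18) reads

$$t^n=\sum_{\ell=n-2j\ge0}\mu_\ell\,m_\ell P_\ell(t),\qquad \mu_{n-2j}=\frac{n!}{2^n\,j!\,(d/2)_{n-j}},\tag{8}$$

where $j\ge0$ and $(x)_k$ is the rising factorial. So the non-zero eigenvalues of $A_n$ are the $\mu_\ell$, with multiplicities $m_\ell$. These multiplicities sum to $N_n$, which proves positive definiteness.

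For $\ell=n-2j$ with $j\ge1$, we have $\mu_{\ell+2}/\mu_\ell=j/(d/2+n-j)<1$. Thus $\lambda_i=\mu_\ell$ exactly when $N_{\ell-2}<i\le N_\ell$. Writing $B_\ell:=N_\ell+N_{\ell-2}$, we obtain

$$\sum_i(2i-1)\lambda_i=\sum_\ell\mu_\ell(N_\ell^2-N_{\ell-2}^2)=\sum_\ell\mu_\ell m_\ell B_\ell.\tag{9}$$

**2. Reduce to a recurrence.** Define a linear functional on polynomials by $\mathcal D[t^n]=D_d(n)$. By (8) and (9), it suffices to show that $\mathcal D[P_\ell]=B_\ell$ for every $\ell\ge0$. Both sides equal $1$ for $\ell=0$ and $d$ for $\ell=1$.

Equation (5) says that $\mathcal D[(t^2-1)\psi'+t\psi]=d\,\mathcal D[\psi]$ for every polynomial $\psi$. Let $\ell\ge1$ and put $y=\ell+d-2$. The Gegenbauer relations (Olver et al., 2010, Section 18.9) are

$$(y+\ell)\,tP_\ell=yP_{\ell+1}+\ell P_{\ell-1},\qquad (t^2-1)P_\ell'=\ell(tP_\ell-P_{\ell-1}).$$

Taking $\psi=P_\ell$ shows that $x_\ell=\mathcal D[P_\ell]$ solves

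$$(\ell+1)y\,x_{\ell+1}-\ell(y-1)\,x_{\ell-1}=d(y+\ell)\,x_\ell.\tag{10}$$

This recurrence determines a sequence from its first two terms.

**3. Verify the recurrence for $B_\ell$.** We have $B_\ell=g_\ell e_\ell$, where

$$g_\ell=\frac{(\ell+d-3)!}{(d-1)!\,\ell!},\qquad e_\ell=y(y+1)+\ell(\ell-1).$$

Since $(\ell+1)g_{\ell+1}=yg_\ell$ and $(y-1)g_{\ell-1}=\ell g_\ell$, equation (10) for $B_\ell$ reduces to $y^2e_{\ell+1}-\ell^2e_{\ell-1}=d(y+\ell)e_\ell$. Now $e_{\ell\pm1}=e_\ell\pm2(y+\ell)+2$, so

$$y^2e_{\ell+1}-\ell^2e_{\ell-1}=(y+\ell)\big[(y-\ell)e_\ell+2(y^2+\ell^2+y-\ell)\big]=(y+\ell)(y-\ell+2)\,e_\ell.$$

As $y-\ell+2=d$, this is the required identity. □

**Lemma 8** (Square-root trace)**.** *We have $D_d(n)\le W_n\le(1+\sqrt{nd})\,D_d(n)$ and $W_n\le(n+1)^{d-1}$.*

*Proof.* By (7),

$$W_n=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\ge\sum_{i,j}\min(\lambda_i,\lambda_j)=D_d(n).$$

In the other direction, Cauchy–Schwarz gives

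$$W_n\le D_d(n)\sum_{i=1}^{N_n}\frac1{2i-1}\le D_d(n)\big(1+\tfrac12\log N_n\big).$$

Here $N_n\le\binom{n+d}n=\sum_k\binom nk\binom dk\le\sum_k(nd)^k/k!^2\le e^{2\sqrt{nd}}$. Cauchy–Schwarz also gives $W_n\le N_n\operatorname{tr}A_n\le(n+1)^{d-1}$. □

## B PROOF OF THEOREM 1

**Proof overview.** For the lower bound, we construct a test function whose pairing with $f_u$ does not depend on $u$, and to which every trace-one prior assigns little variance on average. For the upper bound, we take a weighted direct sum of the operators $A_n^{1/2}$.

Both arguments use the identity

$$\langle h_{n,u},A_n^{-1/2}h_{n,u}\rangle=\sqrt{W_n}\qquad\text{for every }u\in\mathbb S^{d-1}.\tag{11}$$

Indeed, $A_n$ commutes with rotations, so the left side is constant in $u$. Its average is $\operatorname{tr}(A_n^{-1/2}A_n)$.

*Proof of Theorem 1.* **1. The lower bound.** Choose $K$ large enough that $Q:=\sum_{n\le K}c_n^2W_n>0$, and set

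$$v(u):=\sum_{n\le K}c_n\sqrt{W_n}\,A_n^{-1/2}h_{n,u}.$$

By (11), $\langle f_u,v(u)\rangle=Q$. If $g\in L^2(\nu_d)$ has chaos components $g_n$, then $\mathbb E\langle A_n^{-1/2}h_{n,U},g_n\rangle^2=\|g_n\|^2$. The Minkowski and Cauchy–Schwarz inequalities give

$$\mathbb E\langle v(U),g\rangle^2\le\Big(\sum_{n\le K}|c_n|\sqrt{W_n}\,\|g_n\|\Big)^2\le Q\|g\|^2.$$

Put $S=T/\operatorname{tr}T$ and $V(u)=\langle Sv(u),v(u)\rangle$. Applying the last bound to the eigenvectors of $S$ yields $\mathbb EV(U)\le Q$.

If $C_T(f_u)$ is finite, then $f_u=S^{1/2}h$ with $\|h\|^2=C_T(f_u)$. Hence $Q^2=\langle h,S^{1/2}v(u)\rangle^2\le C_T(f_u)V(u)$. So $1/C_T(f_u)\le V(u)/Q^2$, and this is also true when the cost is infinite. Taking expectations gives $\mathbb E[1/C_T(f_U)]\le1/Q$. Now let $K\to\infty$ and use $W_n\ge D_d(n)$.

If $\Lambda_d(f)<\infty$, the probability bound is Markov's inequality. Otherwise the expectation is zero, and the cost is infinite almost surely. This proves (i).

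**2. The universal prior.** Define

$$T_d^*:=\bigoplus_{n\ge0}T_{d,n},\qquad T_{d,n}:=\frac{\sqrt{W_n}}{D_{d+4}(n)}\,A_n^{1/2}.$$

By (11), $\|h_{n,u}\|^2_{\mathcal H_{T_d^*}}=D_{d+4}(n)$. Different chaoses are orthogonal in this RKHS, so $\|f_u\|^2_{\mathcal H_{T_d^*}}=\Lambda_{d+4}(f)$.

By monotonicity and (6), using $d+3\le2d$, we have $D_{d+4}(n)/D_d(n)\ge\max\{1,(2n/d)^2\}$. Lemma 8 then gives

$$\tau_d=\sum_n\frac{W_n}{D_{d+4}(n)}\le\sum_{n\le d}(1+d)+\sum_{n>d}2\sqrt{nd}\,\frac{d^2}{4n^2}\le(d+1)^2+d^2\le3d^2.$$

**3. Continuity of the kernel.** In this step $d$ is fixed and $n\to\infty$. We have $\|A_n\|\le\mathbb E|U_1|^n=O(n^{-(d-1)/2})$, $W_n=O(n^{d/2})$ and $D_{d+4}(n)\asymp n^{(d+3)/2}$. Thus $\|T_{d,n}\|=O(n^{-d/2-5/4})$. Mehler's formula states that

$$\sum_\alpha t^{|\alpha|}h_\alpha(x)^2=(1-t^2)^{-d/2}e^{t\|x\|^2/(1+t)},\qquad 0\le t<1.$$

Taking $t=n/(n+1)$ gives $\sum_{|\alpha|=n}h_\alpha(x)^2\le e(n+1)^{d/2}e^{\|x\|^2/2}$. The polynomial kernel $K_n$ of $T_{d,n}$ therefore satisfies

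$$|K_n(x,x')|\le O(n^{-5/4})\,e^{(\|x\|^2+\|x'\|^2)/4}.$$

So $\sum_nK_n$ converges locally uniformly to a continuous positive semidefinite kernel. It also converges in $L^2(\nu_d\otimes\nu_d)$ to the kernel of $T_d^*$. This proves (ii).

**4. The gap between the bounds.** For $n<d^{2/\beta}$, equation (6) gives $D_{d+4}(n)\le(1+d^{2/\beta})^2D_d(n)$. For $n\ge d^{2/\beta}$ and large $d$, Lemma 8 in dimension $d+4$ gives

$$\log D_{d+4}(n)\le(d+3)\log(n+1)\le2n^{\beta/2}\log(n+1)\le n^\beta.$$

These terms contribute at most the constant $\sum_nc_n^2e^{n^\beta}$ to $\Lambda_{d+4}(f)$. Since $\Lambda_d(f)\ge\|f\|^2$, part (iii) follows. □

## C HIGH-DIMENSIONAL RATES

**Proof overview.** Theorem 1 reduces each claim to a deterministic estimate of $\Lambda_d$. For the three classes in (3), we estimate the derivatives of $\sigma$ up to polynomial factors and sum the series (2). For an arbitrary activation, $\Lambda_d$ controls the Gaussian smoothing of $\sigma$ on a complex disc of radius proportional to $\sqrt d$. A Phragmén–Lindelöf argument shows that this smoothing is large on every sufficiently large disc.

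Below, $C$ and $p$ may change from line to line. Exponents $p$ depend only on $\sigma$. We use the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1): a tempered distribution has Fourier support in $[-\Omega,\Omega]$ if and only if it is the restriction of an entire function bounded by $C(1+|z|)^pe^{\Omega|\operatorname{Im}z|}$ for some $C$ and $p$.

### C.1 Reduction to One Variable

Write $\Lambda_d(r,b)$ for $\Lambda_d$ of the profile $z\mapsto\sigma(rz+b)$. With $Z\sim\gamma$, equation (2) becomes

$$\Lambda_{2M+1}(r,b)=\sum_{k=0}^M\omega_kE_k,\qquad \omega_k:=\binom Mk\frac{(2r^2)^k}{k!},\qquad E_k:=\mathbb E[\sigma^{(k)}(rZ+b)^2].\tag{12}$$

Let $I\subset(0,\infty)$ be a compact interval with $\sigma_w$ in its interior, and let $\mathcal K=I\times[-B,B]$. The direction of $w$ is uniform and independent of $(\|w\|,b)$. So if a threshold function $t_d$ satisfies $\Lambda_d(r,b)>d\,t_d(r)>0$ on $\mathcal K$, then Theorem 1(i) gives

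$$\sup_T\pi_d\{C_T(\sigma_\theta)\le t_d(\|w\|)\}\le\frac1d+\Pr\{\|w\|\notin I\}+\Pr\{|b|>B\}.\tag{13}$$

The right side vanishes on letting $d\to\infty$ and then $B\to\infty$.

We also need a comparison between parameters. If $r>r_0>0$, the density of $rZ+b$ is at least $(r_0/r)\exp(-b^2/(2(r^2-r_0^2)))$ times that of $r_0Z$. Hence, when $I\subset(r_0,\infty)$, equation (12) gives a constant $c_{\mathcal K}>0$ such that

$$\Lambda_{2M+1}(r,b)\ge c_{\mathcal K}\,\Lambda_{2M+1}(r_0,0)\qquad\text{for all }M\text{ and all }(r,b)\in\mathcal K.\tag{14}$$

This includes infinite values, because a finite left side supplies the weak derivatives needed on the right.

### C.2 Derivative Estimates and Proof of Theorem 3

In the band-limited, Gaussian and pole cases respectively, set

$$\alpha_k=\Omega^k,\qquad \alpha_k=\sqrt{k!}\,s^{-k},\qquad \alpha_k=k!\,a^{-k}.$$

**Lemma 9.** *In all three cases, for every $k\ge0$ and $t\in\mathbb R$,*

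$$|\sigma^{(k)}(t)|\le C(1+|t|)^p(1+k)^p\alpha_k.\tag{15}$$

*In the Gaussian and pole cases, there are $t_0\in\mathbb R$ and $k_0\ge2$ such that*

$$\max\{|\sigma^{(k-2)}(t_0)|,|\sigma^{(k-1)}(t_0)|\}\ge k^{-p}\alpha_k\qquad(k\ge k_0).\tag{16}$$

*Proof.* A fixed shift of $k$ changes $\alpha_k$ by at most a polynomial factor, and antiderivatives preserve polynomial growth. So we may assume $j=0$ in the definitions of Section 4.2.

For (15), apply Cauchy's estimate on the circle about $t$ of radius $(k+1)/\Omega$, $s\sqrt{k+1}$ or $a(k+1)/(k+2)$, respectively. Apart from a factor $C(1+|t|)^p(1+k)^p$, the function $|\sigma|$ is bounded on these circles by $e^k$, $e^{k/2}$ and $1$. Stirling's formula then gives (15).

For (16) in the Gaussian case, take $t_0=0$ and write $P(t)=\sum_{i\le m}\beta_it^i$ with $\beta_m\ne0$. For $k\ge m$,

$$\frac{\sigma^{(k)}(0)}{k!}=\sum_{i\equiv k\ (\mathrm{mod}\ 2)}\beta_i\,\frac{(-2s^2)^{-(k-i)/2}}{((k-i)/2)!}.$$

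When $k\equiv m\pmod2$, every other term is $O(1/k)$ times the term $i=m$. By Stirling's formula, $|\sigma^{(k)}(0)|\ge k^{-p}\alpha_k$ for all large $k$ of this parity.

In the pole case, let $t_0+ia$ be a pole, of order $m$. By reflection, $t_0-ia$ is a pole with the conjugate principal part. These are the only poles in the closed disc of radius $a$ about $t_0$. Subtracting both principal parts leaves a function holomorphic on a larger disc. Therefore

$$\frac{\sigma^{(k)}(t_0)}{k!}=k^{m-1}a^{-k}\big(\operatorname{Re}(\zeta i^{-k})+o(1)\big)$$

for some $\zeta\ne0$. One of any two consecutive values of $k$ has $|\operatorname{Re}(\zeta i^{-k})|\ge|\zeta|/\sqrt2$. □

**Lemma 10.** *In all three cases, for $r$ in a compact subset of $(0,\infty)$, all $b$ and all large $d$,*

$$\Lambda_{d+4}(r,b)\le C(1+|b|)^pd^p\,\Gamma_d(r).\tag{17}$$

*In the Gaussian and pole cases, $\Lambda_d(r,b)\ge d^{-p}\Gamma_d(r)$ on $\mathcal K$ for all large $d$.*

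*Proof.* **1. Compare with a model series.** Put $S_M=\sum_{k\le M}\omega_k\alpha_k^2$. Equations (12) and (15) give

$$\Lambda_{2M+1}(r,b)\le C(1+|b|)^pM^pS_M.$$

For the reverse inequality, the density of $rZ+b$ is bounded below on $[t_0,t_0+1]$, uniformly on $\mathcal K$. The Sobolev inequality $g(t_0)^2\le C\int_{t_0}^{t_0+1}(g^2+g'^2)$ and (16) therefore give

$$\alpha_k^2\le Ck^p(E_{k-2}+E_{k-1}+E_k)\qquad(k\ge k_0).$$

Also $\omega_k/\omega_{k-1}=2r^2(M-k+1)/k^2\le CM$. When $M\ge2k_0$, each term of $S_M$ with $k<k_0$ is at most a constant times the term $k=k_0$. Summing gives $S_M\le CM^p\Lambda_{2M+1}(r,b)$.

**2. Sum the series.** In the band-limited case,

$$S_M\le\sum_k\frac{(2Mr^2\Omega^2)^k}{k!^2}\le e^{2r\Omega\sqrt{2M}}.$$

In the Gaussian case, the binomial theorem gives $S_M=(1+2r^2/s^2)^M$. In the pole case, with $x=2r^2/a^2$,

$$S_M=\sum_{k\le M}\frac{M!\,x^k}{(M-k)!}=M!\,x^M\sum_{i\le M}\frac{x^{-i}}{i!},$$

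and the last sum lies between $1$ and $e^{1/x}$.

Suppose $|2M-d|\le4$. By Stirling's formula, $S_M\le Cd^p\Gamma_d(r)$ in all three cases, and $S_M\ge C^{-1}d^{-p}\Gamma_d(r)$ in the last two. Since $\Lambda_d$ is non-decreasing in $d$, the lemma follows by taking $M=\lceil(d+3)/2\rceil$ for the upper bound and $M=\lfloor(d-1)/2\rfloor$ for the lower bound. □

*Proof of Theorem 3.* The first limit follows from Lemma 10 and (13). The second follows from Theorem 1(ii) and (17), since $\Pr\{\|w\|\in I,\ |b|\le d\}\to1$. □

### C.3 Growth on Every Large Disc and Proof of Theorem 2

The next lemma is a form of the classical regularity of growth in a half-plane (Ahlfors, 1937; Heins, 1946). We prove the version that we need. It is the lower limit in the statement that yields a bound in every large dimension.

**Lemma 11.** *Let $G$ be entire, and real-valued and of polynomial growth on $\mathbb R$, with bandwidth $\Omega\in(0,\infty]$. Then*

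$$\liminf_{R\to\infty}\frac1R\log\max_{|z|\le R}|G(z)|\ge\Omega.$$

*Proof.* Suppose instead that $|G|\le e^{\omega R_j}$ on $\{|z|\le R_j\}$, where $R_j\to\infty$ and $0<\omega<\Omega$. Bounds in the upper half-plane transfer to the lower one, because $G(\bar z)=\overline{G(z)}$.

**1. The bandwidth is finite.** Choose $C\ge1$ and an integer $p\ge0$ such that $H(z)=G(z)/(C(z+i)^p)$ is bounded by one on $\mathbb R$. On the upper half-disc of radius $R$, the bounded harmonic function $\frac2\pi\arg\frac{R+z}{R-z}$ has boundary values zero on the diameter and one on the arc. For fixed $z$ in the upper half-plane, the maximum principle gives

$$\log|H(z)|\le\omega R_j\,\frac2\pi\arg\frac{R_j+z}{R_j-z}\longrightarrow\frac{4\omega}\pi\operatorname{Im}z.$$

So $\Omega<\infty$ by the Paley–Wiener–Schwartz theorem.

**2. The bandwidth is smaller than $\Omega$.** By the converse direction of that theorem, after enlarging $C$ and $p$, the function $F(z)=e^{i\Omega z}G(z)/(C(z+i)^p)$ is bounded by one in the upper half-plane. Choose $\delta\in(0,1)$ so small that

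$$\varepsilon:=\Omega\Big(\frac{1-\delta}{1+\delta}\Big)^2-\omega>0.$$

Put $y_j=R_j(1-\delta)/(1+\delta)$, and map the half-plane to the unit disc by $\zeta_j(z)=(z-iy_j)/(z+iy_j)$. The set $\{|\zeta_j|\le\delta\}$ is the disc with a diameter from $iR_j(1-\delta)^2/(1+\delta)^2$ to $iR_j$. It lies in $\{|z|\le R_j\}$, so $|F|\le e^{-\varepsilon R_j}$ on it. Hadamard's three-circles theorem in the variable $\zeta_j$ gives

$$\log|F(z)|\le-\varepsilon R_j\,\frac{\log(1/|\zeta_j(z)|)}{\log(1/\delta)}\qquad\text{when }\delta\le|\zeta_j(z)|<1.$$

For fixed $z$, we have $|\zeta_j(z)|\to1$ and $y_j\log(1/|\zeta_j(z)|)\to2\operatorname{Im}z$. Since $R_j\ge y_j$, it follows that $|F(z)|\le e^{-\eta\operatorname{Im}z}$, where $\eta=2\varepsilon/\log(1/\delta)$. Thus $|G(z)|\le C(1+|z|)^pe^{(\Omega-\eta)|\operatorname{Im}z|}$ on $\mathbb C$. The bandwidth is then at most $\max\{\Omega-\eta,0\}$, a contradiction. □

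*Proof of Theorem 2.* The upper bound follows from Theorem 1(ii), equation (17) and the convergence $\|w\|\to\sigma_w$ in probability.

For the lower bound, choose $r_0\in(0,\sigma_w)$, $\omega\in(0,\Omega)$ and $\chi\in(0,1)$ with $\kappa<2\chi r_0\omega$. As in Lemma 14 of Anonymous (2026), consider the Gaussian smoothing

$$G(z)=\frac1{\sqrt{2\pi}\,r_0}\int_{\mathbb R}\sigma(t)e^{-(t-z)^2/(2r_0^2)}\,dt.$$

It is entire, and it is real-valued with polynomial growth on $\mathbb R$. Its Fourier transform is $e^{-r_0^2\xi^2/2}\widehat\sigma$, so its bandwidth is $\Omega$.

Let $c_n$ be the Hermite coefficients of $z\mapsto\sigma(r_0z)$. The Hermite generating function gives $G(r_0z)=\sum_nc_nz^n/\sqrt{n!}$. For $|z|\le\chi\sqrt d$, Cauchy–Schwarz and Lemma 6 yield

$$|G(r_0z)|^2\le\frac1{1-\chi^2}\sum_nc_n^2\frac{d^n}{n!}\le\frac{\Lambda_d(r_0,0)}{1-\chi^2}.$$

By Lemma 11, $\Lambda_d(r_0,0)\ge(1-\chi^2)e^{2\chi r_0\omega\sqrt d}$ for all large $d$.

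Take $I\subset(r_0,\infty)$, and apply (14) in whichever of the dimensions $d$ and $d-1$ is odd. On $\mathcal K$, for all large $d$,

$$\Lambda_d(r,b)\ge c_{\mathcal K}(1-\chi^2)\,e^{2\chi r_0\omega\sqrt{d-1}}>d\,e^{\kappa\sqrt d}.$$

Equation (13) completes the proof. □

### C.4 Proof of Proposition 4

*Proof.* Fix $r_0\in(\rho,\sigma_w)$ and $I\subset(r_0,\infty)$. We claim that

$$\Lambda_{2M+1}(r_0,0)\ge M!\,(2r_0^2/a^2)^M\qquad\text{for infinitely many }M.\tag{18}$$

Suppose not. Then all these quantities are finite, so $\sigma$ has a smooth representative. The term $k=M$ in (12) gives $\mathbb E[\sigma^{(M)}(r_0Z)^2]\le M!^2a^{-2M}$ for all large $M$. By the Sobolev inequality, $|\sigma^{(M)}(t)|\le C(M+1)!\,a^{-M}$ locally uniformly in $t$. So $\sigma$ is real analytic, and its Taylor series at each real point has radius at least $a$. These series agree where their discs overlap, and they define a holomorphic extension to the strip. This contradicts the hypothesis and proves (18).

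Since $r_0>\rho$, Stirling's formula shows that the right side of (18) exceeds $(\rho^2d/(ea^2))^{d/2}$ by a factor exponential in $d=2M+1$. Apply (14) and (13) along this subsequence, which does not depend on $B$. □

## D PROOF OF THEOREM 5

**Proof overview.** The lower bound passes from neurons to networks through inequality (102) of Anonymous (2026). We recall its proof, which uses no smoothness. The upper bound follows from Markov's inequality, and equation (4) converts both bounds into ELBO comparisons.

*Proof.* **1. The lower bound.** For every prior $T$ and all $t,z>0$,

$$\Pr\{C_T(g_d)\le t\}\le2\pi_d\{C_T(\sigma_\theta)<z\}+\sqrt{2et/z}.\tag{19}$$

To see this, condition on the $\theta_i$. If some neuron lies outside $\mathcal H_T$, the output weights for which $g_d\in\mathcal H_T$ form a proper subspace, so the cost is infinite almost surely. Otherwise $C_T(g_d)$ is a Gaussian quadratic form. Its eigenvalues $\eta_i\ge0$ sum to the average neuron cost $\bar C$, and

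$$\Pr\{C_T(g_d)\le t\mid(\theta_i)\}\le e^{1/2}\,\mathbb E\big[e^{-C_T(g_d)/(2t)}\mid(\theta_i)\big]=e^{1/2}\prod_i(1+\eta_i/t)^{-1/2}\le\sqrt{et/\bar C}.$$

The event $\bar C<z/2$ forces more than half of the neurons to cost less than $z$. By Markov's inequality, its probability is at most $2\pi_d\{C_T(\sigma_\theta)<z\}$. This proves (19).

Choose $\rho'\in(\rho,\sigma_w)$, and take $t=\Gamma_d(\rho)$ and $z=\Gamma_d(\rho')$. In each class, $\Gamma_d$ is increasing, and $\Gamma_d(r')/\Gamma_d(r)$ grows faster than every power of $d$ when $r'>r$. Both terms in (19) therefore vanish, the first by Theorem 2 or Theorem 3. For a general activation, take $t=e^{\kappa\sqrt d}$ and $z=e^{\kappa'\sqrt d}$ with $\kappa<\kappa'<2\sigma_w\Omega$.

**2. The upper bound.** Choose $\rho'\in(\sigma_w,\rho)$. A single weight has norm outside $[\sigma_w/2,\rho']$ with probability at most $2e^{-cd}$, for some $c>0$. Since $\log L_d=o(d)$, all the weight norms lie in this interval with probability tending to one. Condition on such weights, and average over the biases and output weights. Theorem 1(ii) and (17) give

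$$\mathbb E[C_{T_d^*}(g_d)\mid(w_i)]\le Cd^p\,\mathbb E[(1+|b|)^p]\,\Gamma_d(\rho')=o(\Gamma_d(\rho)).$$

Markov's inequality proves the cost bound in (ii).

**3. The ELBO comparisons.** Let $\mathcal B$ denote the budget. Equation (4) gives

$$2\operatorname{tr}(T)\,[\mathcal L(q^\circ)-\mathcal L(q)]\ge C_T(g_d)-\mathcal B,$$

with equality when $y=g_d(X)$. The right side is positive in (i) and negative in (ii). In (ii), the network is continuous and has finite cost. It therefore lies in the RKHS of the kernel of $T_d^*$, and so it is the mean of an inducing posterior. □
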